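\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\operatorname{\mathbb{E}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{$\mu$--biased quantum Fourier sampling without knowing $\mu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many quantum examples are needed to compute the $\mu$--biased quantum Fourier transform of a Boolean function on $n$ bits when the product distribution is unknown. For error $\epsilon$ the answer is $\Theta(n\log(1/\epsilon))$. The method of Kanade, Rocchetto, and Severini (2018) estimates $\mu$ and uses $\tilde O(n^2/\epsilon^2)$ examples. Our algorithm makes no estimate and needs no bound on the biases. It uses the examples as a program for the transform, through a rejection sampling procedure based on the Lov\'asz local lemma. We also show that a fixed measurement on two examples gives an exact Fourier sample with each coordinate erased with probability $1/2$. It follows that DNF formulae can be efficiently learned under unknown constant-bounded product distributions from a number of examples independent of $n$. This is impossible if the examples are measured one at a time.
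\end{abstract}

\section{Introduction}

Many quantum learning algorithms rest on Fourier sampling~\cite{BV97}. With probability $1/2$, one uniform quantum example of a Boolean function yields a sample from its squared Fourier coefficients, whatever the number of variables. This is the primitive behind the algorithms for learning DNF formulae~\cite{BJ98} and for learning and testing juntas~\cite{AS07}.

Kanade, Rocchetto, and Severini~\cite{KRS18} extended the primitive to a product distribution with mean vector $\mu$ by introducing the $\mu$--biased quantum Fourier transform. Their circuit depends on $\mu$, which a learner is usually not given. They therefore estimate $\mu$ first. For constant-bounded distributions their analysis reaches error $\epsilon$ with $\tilde O(n^2/\epsilon^2)$ examples, so the cost of a Fourier sample rises from a constant to a polynomial in $n$ and $1/\epsilon$.

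How much of this increase is necessary? A quantum example carries information on both the function and the basis in which it should be measured, and that basis need never be written down. In this paper we ask what $\mu$--biased Fourier sampling costs when the examples are the only source of information on $\mu$.

\subsection{Overview of our results}

We show that $\Theta(n\log(1/\epsilon))$ examples are necessary and sufficient to prepare the state $\sum_a\hat f_\mu(a)\ket a$ to trace distance $\epsilon$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound holds for every product distribution. The lower bound holds for one fixed function and nearly uniform distributions. For $\epsilon\ge1/\mathrm{poly}(n)$ it holds even if only a classical sample is required. In contrast, every method that substitutes an estimate of $\mu$ into the transform needs $\Omega(n/\epsilon)$ examples (Theorem~\ref{thm:plugin}).

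The starting point is that, in the eigenbasis of the Pauli operator $Y$, the transform is a product of phase gates, and a quantum example supplies their program state. We filter all $n$ qubits jointly, so that one attempt to apply the gates succeeds with constant probability and uses $O(n\log(1/\epsilon))$ program states. Independent repetitions would cost a second factor of $\log(1/\epsilon)$. The main technical step is to let all the attempts share the same program states. The acceptance probabilities that permit this are differences of independence polynomials at a negative argument, and the local lemma shows that they are non-negative. The resulting procedure applies to arbitrary phase gates and input states (Theorem~\ref{thm:phase}).

We then show that a learner can avoid the factor $n$. A Bell measurement on two examples produces an exact Fourier sample with random erasures. Moreover, every $\mu$--biased Fourier coefficient is the expectation of a Pauli operator that does not depend on $\mu$. These facts give an algorithm that approximates the coefficients of degree at most $d$ from $O(\epsilon^{-4}\log(d/\epsilon))$ examples (Theorem~\ref{thm:ekm}). In particular, $s$-term DNFs are efficiently learnable under unknown constant-bounded product distributions from $\mathrm{poly}(s/\epsilon)$ examples. Joint measurements are essential here: without them, learning a single variable takes $\Omega(\log n)$ examples (Theorem~\ref{thm:single}).

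We do not determine the cost of a classical sample when $\epsilon$ is superpolynomially small, and we do not claim that the factor $\epsilon^{-4}$ is optimal.

\subsection{Related work}

Caro~\cite{Car20} used the transform of~\cite{KRS18} to learn linear functions, and treated a version of the problem with unknown bias by estimating $\mu$ from $O(n^2)$ examples. We are not aware of an earlier method for biased Fourier sampling that avoids estimation, or of a lower bound for this task.

Phase gates stored in quantum states were studied by Vidal, Masanes, and Cirac~\cite{VMC02}. The work closest to our upper bound is by Brazier, Bu\v zek, and Knight~\cite{BBK05}, who apply one phase gate exactly from $k$ copies of its program state with failure probability $\Theta(k^{-1/2})$. Used on each of $n$ qubits, their scheme needs order $n^2$ copies to succeed with constant probability. Sample-based Hamiltonian simulation also turns states into gates, at a cost necessarily linear in $1/\epsilon$~\cite{KLL17}. That bound concerns a single input, whereas we hold several copies of the input and choose which to return. Our filter is a form of quantum rejection sampling~\cite{ORR13}, and the reuse of a phase reference appears in~\cite{Abe14}. The link between the local lemma and the independence polynomial is due to Shearer~\cite{She85} and to Scott and Sokal~\cite{SS05}.

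Qubit-by-qubit measurements on two copies appear in product testing~\cite{HM13} and in Bell sampling~\cite{Mon17}. The use of a symmetry test as a programmable measurement is analysed in~\cite{CDM18}. Recovering heavy strings from erased samples is the lossy population recovery problem~\cite{DRWY12,PSW17}, from which we take the estimator in Theorem~\ref{thm:ekm}. Joint and single-copy measurements of uniform quantum examples are compared in~\cite{AHS23}.

\subsection*{Organisation}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:transform} implements the transform, and Section~\ref{sec:spectrum} gives the algorithms whose number of examples is independent of $n$. The lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:error} proves a tail estimate used in Section~\ref{sec:transform}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We identify $a\in\{0,1\}^n$ with a subset of $[n]$, write $|a|$ for its size, and let $B_d=\{a:|a|\le d\}$. The falling factorial is $(k)_u=k(k-1)\cdots(k-u+1)$. The Pauli operators are $X,Y,Z$. For a single-qubit operator $P$, the operator $P_a$ applies $P$ to each qubit in $a$. Logarithms are natural unless a base is shown.

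We use two standard facts. The trace distance between $\rho$ and a pure state $\ket\psi$ is at most $(1-\bra\psi\rho\ket\psi)^{1/2}$. For any test between pure states $\ket\psi$ and $\ket{\psi'}$, the two error probabilities sum to at least
\begin{equation}\label{eq:helstrom}
1-\sqrt{1-|\braket{\psi|\psi'}|^2}\ \ge\ \tfrac12|\braket{\psi|\psi'}|^2 .
\end{equation}

\subsection{$\mu$--biased Fourier analysis}

For $\mu\in(-1,1)^n$, let $\D_\mu$ be the product distribution on $\{-1,1\}^n$ with mean $\mu$. It is \emph{$c$-bounded} if $|\mu_i|\le1-c$ for all $i$. The functions $\phi_{\mu,a}(x)=\prod_{i\in a}(x_i-\mu_i)/\sqrt{1-\mu_i^2}$ are an orthonormal basis under $\D_\mu$, and $\hat f_\mu(a)=\Ex_\mu[f\phi_{\mu,a}]$. Throughout, $f$ takes values in $\{-1,1\}$, so $\hat f_\mu^2$ is a probability distribution. A draw from it is a \emph{Fourier sample}. The \emph{total influence} of $f$ is $\sum_a|a|\hat f_\mu(a)^2$.

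The application to DNFs uses two classical results.

\begin{theorem}[EKM algorithm~\cite{KM93,KST09}]\label{thm:classical}
Given $\mu$ and query access to $g:\{-1,1\}^n\to[-1,1]$, one can compute a sparse vector $\tilde g$ such that $\norm{\hat g_\mu-\tilde g}_\infty\le\gamma$ with probability $1-\delta$, in time $\mathrm{poly}(n,1/\gamma,\log(1/\delta))$.
\end{theorem}

\begin{theorem}[Theorem 3.8 in~\cite{Fel12}]\label{thm:feldman}
Let $\D_\mu$ be $c$-bounded, let $f$ be an $s$-term DNF, and let $d=\lfloor\log(s/\epsilon)/\log(2/(2-c))\rfloor$. Every $g:\{-1,1\}^n\to[-1,1]$ satisfies
\[
\Ex_\mu|f-g|\le\bigl(2(2-c)^{d/2}s+1\bigr)\max_{a\in B_d}|\hat f_\mu(a)-\hat g_\mu(a)|+4\epsilon .
\]
\end{theorem}

\subsection{Quantum examples and the $\mu$--biased transform}

We encode the input values $-1$ and $1$ as $\ket0$ and $\ket1$. Define $\theta_i\in(0,\pi/2)$ by $\sin^2\theta_i=(1+\mu_i)/2$, and put
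\[
\ket{\theta_i}=\cos\theta_i\ket0+\sin\theta_i\ket1,\qquad
\ket{\theta_i^\perp}=-\sin\theta_i\ket0+\cos\theta_i\ket1=J\ket{\theta_i},
\]
where $J=-\ii Y$. Let
\[
\ket{\D_\mu}=\bigotimes_i\ket{\theta_i},\qquad
\ket{\psi_f}=\sum_x\sqrt{\D_\mu(x)}f(x)\ket x .
\]
A \emph{quantum example} is the state
\begin{equation}\label{eq:example}
\ket{Q_{f,\mu}}=\sum_x\sqrt{\D_\mu(x)}\ket x\ket{(1-f(x))/2}
=\frac{\ket{\D_\mu}\ket++\ket{\psi_f}\ket-}{\sqrt2}.
\end{equation}
Measuring its label in the $X$ basis leaves $\ket{\D_\mu}$ or $\ket{\psi_f}$, each with probability $1/2$, and tells us which.

A calculation on one qubit shows that $\sum_x\sqrt{\D_\mu(x)}\phi_{\mu,a}(x)\ket x=J_a\ket{\D_\mu}$. Hence
\begin{equation}\label{eq:coefficient}
\hat f_\mu(a)=\bra{\psi_f}J_a\ket{\D_\mu}.
\end{equation}
In this notation the transform of~\cite{KRS18} is
\begin{equation}\label{eq:transform}
H_\mu^n=\bigotimes_i\bigl(\ket0\bra{\theta_i}+\ket1\bra{\theta_i^\perp}\bigr)=\bigotimes_ie^{\ii\theta_iY}.
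\end{equation}
It maps $\ket{\psi_f}$ to the \emph{Fourier state} $\ket{\hat f_\mu}=\sum_a\hat f_\mu(a)\ket a$. From now on, algorithms receive copies of $\ket{Q_{f,\mu}}$ and are not given $\mu$.

\section{Quantum $\mu$--biased Fourier transform with unknown $\mu$}\label{sec:transform}

We first solve a more general problem. For $\omega\in\mathbb R^n$, let $U_\omega\ket y=e^{\ii\omega\cdot y}\ket y$, where $y\in\{0,1\}^n$. We call $U_\omega\ket+^{\otimes n}$ the \emph{program state}. Given $k$ program states, we can convert them into
\begin{equation}\label{eq:program}
\sum_{j\in\{0,\dots,k\}^n}\sqrt{b_k(j)}\,e^{\ii\omega\cdot j}\ket j,
\qquad b_k(j)=\prod_i2^{-k}\binom k{j_i}.
\end{equation}
Indeed, the $k$ qubits at each coordinate are in a symmetric state, and a circuit of size $\mathrm{poly}(k)$ maps the uniform superposition of the strings of weight $j_i$ to $\ket{j_i}$, for every $j_i$~\cite{BE19}. We extend $b_k$ by zero to $\mathbb Z^n$.

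Suppose that an input register holds $y$ and that we replace $j$ by $t=j-y$. The phase becomes $e^{\ii\omega\cdot t}e^{\ii\omega\cdot y}$, which contains the factor we want. However, the distribution of $t$ depends on $y$, so the two registers are entangled. To remove this dependence we take $R$ inputs $y^1,\dots,y^R$ and subtract $y^r$ with a probability $w_r(j)$. We choose these probabilities so that the weight of the outcome $(r,t)$ does not depend on $y^r$.

The construction uses the following form of the local lemma~\cite{She85,SS05}, whose short proof we include.

\begin{lemma}\label{lem:lll}
Let $G$ be a graph of maximum degree $\Delta$, and let $0<p\le1/(4\Delta+4)$. For a vertex set $W$, let $\Phi(W)=\sum_S(-p)^{|S|}$, where $S$ ranges over the independent subsets of $W$. Then $\Phi(W)>0$ and, for every $v\in W$,
\[
1-2p\le\frac{\Phi(W)}{\Phi(W\setminus\{v\})}\le1-p .
\]
\end{lemma}

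\begin{proof}
We use induction on $|W|$, starting from $\Phi(\emptyset)=1$. Let $W'$ be obtained from $W$ by deleting $v$ and its neighbours. Then $\Phi(W)=\Phi(W\setminus\{v\})-p\Phi(W')$. Deleting the neighbours one at a time and applying the inductive hypothesis gives
\[
1\le\frac{\Phi(W')}{\Phi(W\setminus\{v\})}\le(1-2p)^{-\Delta}\le2 .\qedhere
\]
\end{proof}

Fix integers $1\le R\le K$ and strings $y^1,\dots,y^R\in\{0,1\}^n$. Set
\[
k=32nK,\qquad\lambda=1/16,\qquad p=\lambda(2/k)^n .
\]
Consider any $k\times n$ Boolean matrix with column sums $j$. A \emph{transversal} consists of one cell from each column, and it \emph{spells} the string formed by its entries. For $A\subseteq[R]$, let $N_A(j)$ count the families of pairwise disjoint transversals, indexed by $l\in A$, in which the $l$-th spells $y^l$. With $y^A=\sum_{l\in A}y^l$, we have
\[
N_A(j)=\prod_i(j_i)_{y^A_i}\,(k-j_i)_{|A|-y^A_i}.
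\]
Define
\[
F_r(j)=\sum_{A\subseteq[r]}(-p)^{|A|}N_A(j),\qquad
w_r(j)=F_{r-1}(j)-F_r(j),\qquad
\kappa_r(j)=(2/k)^nN_{\{r\}}(j),
\]
where $F_0=1$. We call $j$ \emph{good} if $k/4\le j_i\le3k/4$ for all $i$ and $1/2\le\kappa_r(j)\le2$ for all $r$. Otherwise $j$ is \emph{bad}. All these definitions depend on the strings $y^1,\dots,y^R$.

\begin{lemma}\label{lem:weights}
The weights $w_r$ have the following properties.
\begin{enumerate}
\item There is a function $h_r$, supported on $\{0,\dots,k-1\}^n$ and determined by $y^1,\dots,y^{r-1}$ alone, such that $b_k(j)w_r(j)=h_r(j-y^r)$.
\item If $j$ is good, then $w_r(j)\ge0$ for all $r$ and $0\le1-\sum_rw_r(j)\le e^{-R/32}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $\binom kj(j)_u(k-j)_{q-u}=(k)_q\binom{k-q}{j-u}$, applied to each column, gives
\[
b_k(j)N_A(j)=\bigl(2^{-|A|}(k)_{|A|}\bigr)^n\,b_{k-|A|}(j-y^A).
\]
Since $w_r=\sum_{A\subseteq[r-1]}p(-p)^{|A|}N_{A\cup\{r\}}$, the first claim holds with
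\[
h_r(t)=\sum_{A\subseteq[r-1]}\lambda(-\lambda)^{|A|}
\left(\frac{(k)_{|A|+1}}{k^{|A|+1}}\right)^{n}b_{k-|A|-1}(t-y^A).
\]

For the second claim, form a graph whose vertices are the pairs $(l,T)$ such that the transversal $T$ spells $y^l$. Join two vertices if they have the same index $l$ or if their transversals share a cell. Then $F_r(j)=\Phi(W_r)$, where $W_r$ consists of the vertices with $l\le r$.

Let $j$ be good. Each column has at least $k/4$ cells of each value, so a given cell lies on at most a fraction $4/k$ of the transversals that spell $y^l$. Also $pN_{\{l\}}=\lambda\kappa_l\le2\lambda$. The maximum degree therefore satisfies
\[
p(\Delta+1)\le2\lambda(1+4nR/k)\le1/4 .
\]
Adding the vertices of index $r$ one at a time and using Lemma~\ref{lem:lll}, we obtain
\[
0<F_r\le(1-p)^{N_{\{r\}}}F_{r-1}\le e^{-\lambda\kappa_r}F_{r-1}\le e^{-1/32}F_{r-1}.
\]
Thus $w_r\ge0$, and $1-\sum_rw_r=F_R$ lies in the stated interval.
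\end{proof}

For bad $j$ the weights need not be probabilities. The next lemma, proved in Section~\ref{sec:error}, shows that they contribute little.

\begin{lemma}\label{lem:tail}
Let $\eta=3e^{-K/4}$. For all $y^1,\dots,y^R$,
\[
\sum_{j\ \mathrm{bad}}b_k(j)\le\eta,\qquad
\sum_{j\ \mathrm{bad}}b_k(j)\sum_{r=1}^R|w_r(j)|\le\eta .
\]
\end{lemma}

\begin{theorem}[Programmed phase gates]\label{thm:phase}
Let $1\le R\le K$ and $\eta=3e^{-K/4}$. There is a quantum procedure that takes $R$ copies of an unknown $n$-qubit state $\ket\psi$ and $32nK$ program states for an unknown $\omega$, and either aborts or returns $n$ qubits. It aborts with probability at most $e^{-R/32}+\eta$. The probability that it returns an output which then fails the projection onto $U_\omega\ket\psi$ is at most $\eta$.
\end{theorem}

\begin{proof}
Prepare the state~\eqref{eq:program}, and write the inputs as $\ket\psi^{\otimes R}=\sum_{\mathbf y}\Psi(\mathbf y)\ket{\mathbf y}$, where $\mathbf y=(y^1,\dots,y^R)$. For $r\in[R]$, let $v_r(j,\mathbf y)$ equal $w_r(j)$ if $j$ is good for $\mathbf y$, and zero otherwise. Put $v_0=1-\sum_{r\ge1}v_r$ and $y^0=0$. By Lemma~\ref{lem:weights}, the numbers $v_0,\dots,v_R$ form a probability distribution. Apply the isometry
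\begin{equation}\label{eq:isometry}
\ket j\ket{\mathbf y}\longmapsto\sum_{r=0}^R\sqrt{v_r(j,\mathbf y)}\,\ket r\ket{j-y^r}\ket{\mathbf y},
\end{equation}
which is a controlled state preparation followed by a controlled subtraction. Measure $r$. Abort if $r=0$, and otherwise return the $r$-th input register. Lemmas~\ref{lem:weights} and~\ref{lem:tail} bound the probability of aborting by $e^{-R/32}+\eta$.

For $r\ge1$, the unnormalised state after the measurement is
\[
\ket{\alpha_r}=\sum_{\mathbf y}\ \sum_{t:\ t+y^r\ \mathrm{good}}
\sqrt{h_r(t)}\,e^{\ii\omega\cdot t}e^{\ii\omega\cdot y^r}\Psi(\mathbf y)\ket t\ket{\mathbf y}.
\]
Define $\ket{\beta_r}$ by the same formula, but with the sum over all $t$ and with $\max\{h_r(t),0\}$ in place of $h_r(t)$. Because $h_r$ does not depend on $y^r$, the vector $\ket{\beta_r}$ is a tensor product of $U_\omega\ket\psi$, in the $r$-th input register, with a vector on the other registers. The two vectors agree wherever $t+y^r$ is good. The probability of returning an output that fails the projection is therefore at most
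\[
\sum_{r=1}^R\norm{\ket{\alpha_r}-\ket{\beta_r}}^2
\le\sum_{\mathbf y}|\Psi(\mathbf y)|^2\sum_{j\ \mathrm{bad}}b_k(j)\sum_{r=1}^R|w_r(j)|\le\eta .\qedhere
\]
\end{proof}

It remains to obtain the program states from quantum examples.

\begin{theorem}[$\mu$--biased transform with unknown $\mu$]\label{thm:upper}
Let $0<\epsilon\le1/2$. There is a quantum algorithm that, for every $f$ and every $\mu\in(-1,1)^n$, outputs a state within trace distance $\epsilon$ of $\ket{\hat f_\mu}$. It uses $O(n\log(1/\epsilon))$ examples and $\mathrm{poly}(n,1/\epsilon)$ gates in the worst case. A variant uses $O(n\log(1/\epsilon))$ examples and $\mathrm{poly}(n,\log(1/\epsilon))$ gates in expectation. The constants do not depend on $\mu$.
\end{theorem}

\begin{proof}
Work in the eigenbasis $(\ket0\pm\ii\ket1)/\sqrt2$ of $Y$ on every qubit. By~\eqref{eq:transform}, in this basis $H_\mu^n$ equals $U_\omega$ with $\omega=-2\theta$, up to a global phase. The uniform superposition of the basis vectors is $\ket{0^n}$. The program state is thus
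\[
H_\mu^n\ket{0^n}=\bigotimes_i(\cos\theta_i\ket0-\sin\theta_i\ket1)=Z^{\otimes n}\ket{\D_\mu}.
\]

Take $R=K$ and $k=32nK$, and measure the labels of $4k$ examples in the $X$ basis. By Hoeffding's inequality we obtain at least $k$ copies of each of $\ket{\D_\mu}$ and $\ket{\psi_f}$, except with probability $2e^{-k/2}$. Apply Theorem~\ref{thm:phase} with $\ket\psi=\ket{\psi_f}$, and output an arbitrary state if either step aborts. The output $\rho$ satisfies
\[
1-\bra{\hat f_\mu}\rho\ket{\hat f_\mu}\le2e^{-k/2}+e^{-K/32}+6e^{-K/4}.
\]
This is at most $\epsilon^2/4$ for some $K=O(\log(1/\epsilon))$. Each $w_r(j)$ is a sum of at most $2^R$ explicit rational numbers of length $\mathrm{poly}(n,K)$. Reversible arithmetic and controlled rotations therefore implement~\eqref{eq:isometry} to error $\epsilon/2$ with $2^R\mathrm{poly}(n,K)$ gates.

For the variant, take $R=1$ and repeat with fresh examples until an attempt does not abort. Once $K$ exceeds an absolute constant, an attempt succeeds with probability at least $1/40$. Conditioned on success, the infidelity is at most $40\eta$. Again $K=O(\log(1/\epsilon))$ suffices, and now each attempt has $\mathrm{poly}(n,K)$ gates.
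\end{proof}

Measuring the output gives a Fourier sample up to total variation distance $\epsilon$.

\section{Quantum computation of the spectrum with unknown $\mu$}\label{sec:spectrum}

Learning algorithms usually need less than a complete Fourier sample of an arbitrary function. In this section we show that they can then work with a number of examples independent of $n$. We begin with two exact identities.

An \emph{erased Fourier sample} is a string in $\{0,1,?\}^n$ obtained by drawing $a\sim\hat f_\mu^2$ and replacing each coordinate by $?$ independently with probability $1/2$.

\begin{lemma}[Erased Fourier sampling]\label{lem:bell}
There is a Clifford measurement on two examples, independent of $f$ and $\mu$, that reports success with probability $1/2$ and, conditioned on success, returns an erased Fourier sample.
\end{lemma}

\begin{proof}
Measure both labels in the $X$ basis and report success if the outcomes differ. One register then holds $\ket{\psi_f}$ and the other holds $\ket{\D_\mu}$. For each $i$, measure the two $i$-th qubits in the Bell basis. Output $0$ for $\ket{e_0}=(\ket{00}+\ket{11})/\sqrt2$, output $1$ for $\ket{e_1}=(\ket{10}-\ket{01})/\sqrt2$, and output $?$ otherwise. The projectors are invariant under exchanging the qubits, so we may assume that $\ket{\D_\mu}$ is in the second register. We have
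\[
\bra{e_0}(\Id\otimes\ket{\theta_i})=\bra{\theta_i}/\sqrt2,\qquad
\bra{e_1}(\Id\otimes\ket{\theta_i})=\bra{\theta_i^\perp}/\sqrt2 .
\]
The measurement induced on $\ket{\psi_f}$ is therefore a tensor product, whose $i$-th factor has elements $\frac12\ket{\theta_i}\bra{\theta_i}$, $\frac12\ket{\theta_i^\perp}\bra{\theta_i^\perp}$, and $\frac12\Id$. By~\eqref{eq:transform}, this is Fourier sampling followed by independent erasures.
\end{proof}

\begin{lemma}[Fourier coefficients as Pauli expectations]\label{lem:pauli}
Let $O_a=(-1)^{\lfloor|a|/2\rfloor}Y_a\otimes P$, where $P$ acts on the label and equals $Z$ for even $|a|$ and $Y$ for odd $|a|$. For all $f$ and $\mu$,
\[
\hat f_\mu(a)=\bra{Q_{f,\mu}}O_a\ket{Q_{f,\mu}} .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:example} and~\eqref{eq:coefficient}, $\hat f_\mu(a)$ is the expectation of $J_a\otimes\ket-\bra++J_a^\dagger\otimes\ket+\bra-$. This operator equals $O_a$, because $J_a^\dagger=(-1)^{|a|}J_a$, $J_a=(-\ii)^{|a|}Y_a$, and
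\[
\ket-\bra++\ket+\bra-=Z,\qquad\ket-\bra+-\ket+\bra-=\ii Y .\qedhere
\]
\end{proof}

The first lemma lets us locate the heavy coefficients, and the second lets us estimate them.

\begin{theorem}[Quantum EKM algorithm with unknown $\mu$]\label{thm:ekm}
Let $d\ge1$ and $0<\epsilon,\delta\le1/2$. There is an algorithm that, for every $f$ and every $\mu\in(-1,1)^n$, returns with probability $1-\delta$ a vector $\tilde f$, supported on at most $2/\epsilon^2$ elements of $B_d$, such that $\max_{a\in B_d}|\hat f_\mu(a)-\tilde f(a)|\le\epsilon$. It uses $O(\epsilon^{-4}\log(d/(\epsilon\delta)))$ examples and time $n\cdot\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$. Its measurements are non-adaptive Clifford measurements on at most two examples.
\end{theorem}

\begin{proof}
Call $a\in B_d$ heavy if $|\hat f_\mu(a)|\ge\epsilon$. There are three stages, each using its own examples and failing with probability at most $\delta/4$. By Lemma~\ref{lem:bell} and Hoeffding's inequality, a constant factor more examples supplies all the required erased samples, except with probability $\delta/4$.

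First, draw $m_1=O(\epsilon^{-2}\log(d/(\epsilon\delta)))$ erased samples and discard those with more than $d$ ones. Let $V$ be the set of positions at which a remaining sample has a one, so $|V|\le dm_1$. At most $d/\epsilon^2$ variables belong to heavy sets. Each of them is added to $V$ by a given sample with probability at least $\epsilon^2/2$. By a union bound, $V$ contains every heavy set.

Second, order $V$ as $i_1,i_2,\dots$. For $\alpha\in\{0,1\}^l$, let $W(\alpha)$ be the probability that a Fourier sample $a$ has $(a_{i_1},\dots,a_{i_l})=\alpha$. For an erased sample $z$,
\[
W(\alpha)=\Ex\bigl[(-1)^{\#\{q\le l\,:\,z_{i_q}=1-\alpha_q\}}\bigr].
\]
Indeed, given $a$, each disagreement with $\alpha$ contributes an independent uniform sign. At most $2/\epsilon^2$ strings of each length have $W\ge\epsilon^2/2$, so these strings have at most $4|V|/\epsilon^2$ one-bit extensions in total. With $O(\epsilon^{-4}\log(d/(\epsilon\delta)))$ new samples, the empirical means for all these extensions are accurate to $\epsilon^2/4$. Starting from the empty string, extend each retained string by one bit, and retain an extension if its estimate is at least $3\epsilon^2/4$. By induction, every retained string has $W\ge\epsilon^2/2$, and every string with $W\ge\epsilon^2$ is retained. (We abort if a level has more than $2/\epsilon^2$ retained strings.) Pad the final strings with zeros outside $V$ and keep those in $B_d$. This list contains every heavy set.

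Third, measure $O(\epsilon^{-2}\log(1/(\epsilon\delta)))$ examples with all input qubits in the $Y$ basis. Measure half of the labels in the $Z$ basis and half in the $Y$ basis. By Lemma~\ref{lem:pauli} and Hoeffding's inequality, the outcomes estimate all listed coefficients to within $\epsilon$. Set the other entries of $\tilde f$ to zero.
\end{proof}

Feldman's construction of a hypothesis~\cite{Fel12} uses the biases only of those variables that occur in $\tilde f$. This gives the following corollary.

\begin{corollary}\label{cor:dnf}
Let $c\in(0,1]$ be a constant. Under an unknown $c$-bounded product distribution, $s$-term DNFs can be learned to error $\epsilon$ with probability $1-\delta$ from $\mathrm{poly}(s/\epsilon)\log(1/\delta)$ quantum examples, in time $n\cdot\mathrm{poly}(s/\epsilon,\log(1/\delta))$.
\end{corollary}

\begin{proof}
Assume $\epsilon\le1/2$, take $d$ from Theorem~\ref{thm:feldman}, and let $\gamma=\epsilon/(2(2-c)^{d/2}s+1)$, so that $1/\gamma=\mathrm{poly}(s/\epsilon)$. Obtain $\tilde f$ from Theorem~\ref{thm:ekm} with accuracy $\gamma$. Its support involves a set $V$ of at most $2d/\gamma^2$ variables. From examples measured in the computational basis, estimate each $\mu_i$ with $i\in V$ to within $\gamma\sqrt{c/|V|}$, and clip the estimates to $[-1+c,1-c]$. For the analysis, let $\mu'$ equal these estimates on $V$ and equal $\mu$ elsewhere.

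Since $|d\theta_i/d\mu_i|\le1/(2\sqrt c)$, the corresponding angles satisfy $\norm{\theta-\theta'}_2\le\gamma/2$. Thus
\[
\norm{\ket{Q_{f,\mu}}-\ket{Q_{f,\mu'}}}^2=2-2\prod_i\cos(\theta_i-\theta_i')\le\gamma^2/4 .
\]
It follows that $\D_\mu$ and $\D_{\mu'}$ are within total variation distance $\gamma/2$. Lemma~\ref{lem:pauli} also gives $\norm{\hat f_\mu-\hat f_{\mu'}}_\infty\le\gamma$, so $\tilde f$ approximates $\hat f_{\mu'}$ on $B_d$ to within $2\gamma$.

We now run Feldman's iteration on functions $g:\{-1,1\}^V\to[-1,1]$, starting from $g=0$. Theorem~\ref{thm:classical}, applied to the explicit function $g$ and the known vector $\mu'_V$, gives a $\gamma$-approximation $\tilde g$ of $\hat g_{\mu'}$ supported on subsets of $V$. Suppose that $|\tilde f(a)-\tilde g(a)|\ge4\gamma$ for some $a\in B_d$, and let $b$ be the sign of this difference. Then $a\subseteq V$ and $b(\hat f_{\mu'}(a)-\hat g_{\mu'}(a))\ge\gamma$. Replacing $g$ by $g+b\gamma\phi_{\mu',a}$ decreases $\Ex_{\mu'}(f-g)^2$ by at least $\gamma^2$, and clipping the result to $[-1,1]$ cannot increase it.

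After at most $1/\gamma^2$ such updates, $|\hat f_{\mu'}(a)-\hat g_{\mu'}(a)|\le7\gamma$ on $B_d$. By Theorem~\ref{thm:feldman}, $\operatorname{sign}(g)$ has error at most $11\epsilon$ under $\D_{\mu'}$, and hence at most $12\epsilon$ under $\D_\mu$. Rescale $\epsilon$ and divide the failure probability among the subroutines.
\end{proof}

The junta tester of At\i c\i\ and Servedio~\cite{AS07} extends to all product distributions with only a constant factor loss.

\begin{corollary}
Let $\ell\ge1$. Under any unknown product distribution, $O(\ell/\epsilon)$ quantum examples suffice to test, with one-sided error, whether $f$ is an $\ell$-junta or is $\epsilon$-far from every $\ell$-junta.
\end{corollary}

\begin{proof}
Collect the positions of the ones in erased samples into a set $V$, and reject if $|V|>\ell$. An $\ell$-junta is never rejected. Suppose that $f$ is $\epsilon$-far and $|V|\le\ell$, and let $g=\Ex_\mu[f\mid x_V]$. A Fourier sample is not contained in $V$ with probability
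\[
1-\Ex_\mu g^2\ge1-\Ex_\mu|g|=2\Pr\nolimits_\mu[f\ne\operatorname{sign}(g)]\ge2\epsilon .
\]
Each pair of examples therefore enlarges $V$ with probability at least $\epsilon/2$. By Markov's inequality, $\lceil6(\ell+1)/\epsilon\rceil$ pairs lead to rejection with probability at least $2/3$.
\end{proof}

Finally, for functions of small total influence even a complete Fourier sample is cheap.

\begin{theorem}\label{thm:influence}
If $f$ has total influence at most a given $I\ge1$, then $O(I/\epsilon)$ examples suffice to draw a Fourier sample up to total variation distance $\epsilon$.
\end{theorem}

\begin{proof}
Let $k=\lceil2I/\epsilon\rceil$. Except with probability $\epsilon/2$, $O(k)$ examples yield one copy of $\ket{\psi_f}$ and $k$ copies of $\ket{\D_\mu}$. For each $i$, test whether the $k+1$ qubits at coordinate $i$ lie in the symmetric subspace. Output $0$ if they do and $1$ otherwise. As in~\cite{CDM18}, the element induced on the qubit of $\ket{\psi_f}$ by outcome $0$ is $\ket{\theta_i}\bra{\theta_i}+\frac1{k+1}\ket{\theta_i^\perp}\bra{\theta_i^\perp}$. The output is thus a Fourier sample in which each one is changed to zero independently with probability $1/(k+1)$. Some change occurs with probability at most $I/(k+1)\le\epsilon/2$.
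\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that Theorem~\ref{thm:upper} is optimal. The proof uses a function whose spectrum changes completely when every bias moves by $O(1/n)$. The mechanism is the same as for the $1/n$ phase sensitivity of GHZ states in metrology~\cite{GLM06}. Let $|x|$ count the coordinates of $x$ that equal $1$, and define
\[
f^*(x)=(-1)^{\binom{|x|}2}=\operatorname{Re}\bigl((1-\ii)\,\ii^{|x|}\bigr).
\]
A scalar subscript $\nu$ denotes the mean vector $(\nu,\dots,\nu)$.

\begin{lemma}\label{lem:hard}
Let $n\ge8$ be even. There is a $\nu\in(0,4/n]$ for which the Fourier states of $f^*$ at $\nu$ and $-\nu$ are orthogonal. There is also a $\nu\in(0,4/n]$ for which the Fourier samples at $\nu$ and $-\nu$ have total variation distance at least $1-2/n$.
\end{lemma}

\begin{proof}
Write $\nu=\tan\beta$ with $0\le\beta\le\pi/n$, so that $\nu\le4/n$. The one-bit function with values $1$ at $-1$ and $\ii$ at $1$ has $\nu$--biased coefficients
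\[
\sqrt{(1+\nu^2)/2}\;e^{\ii(\pi/4+\beta)}\qquad\text{and}\qquad\sqrt{(1-\nu^2)/2}\;e^{3\pi\ii/4}.
\]
Let $P$ be the distribution of a string $a$ whose bits are independently zero with probability $(1+\nu^2)/2$, and let $u=n-|a|$. Multiplying the one-bit coefficients gives
\[
\hat f^*_{\pm\nu}(a)=\sqrt{2P(a)}\,\cos(\gamma_u\pm u\beta),\qquad\gamma_u=(3n-1-2u)\pi/4 .
\]
As $n$ is even, $\cos2\gamma_u=0$ and $|\sin2\gamma_u|=1$. The inner product of the two Fourier states is therefore $\Ex_P\cos(2u\beta)$. Also $\hat f^*_{\pm\nu}(a)^2=P(a)(1\mp\sin(2\gamma_u)\sin(2u\beta))$, so the total variation distance is $\Ex_P|\sin(2u\beta)|$.

The binomial variable $u$ satisfies
\[
v:=\Ex_P(u/n-1/2)^2\le\frac1{4n}+\frac{\nu^4}4\le\frac3{8n}.
\]
The inner product is $1$ at $\beta=0$. At $\beta=\pi/n$ it equals $-\Ex_P\cos(2\pi(u/n-1/2))\le-1+2\pi^2v<0$. By continuity it vanishes in between. At $\beta=\pi/(2n)$, the total variation distance is at least $\Ex_P\cos(\pi(u/n-1/2))\ge1-\pi^2v/2\ge1-2/n$.
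\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge8$ and $0<\epsilon\le1/16$. Preparing the Fourier state to trace distance $\epsilon$ requires $\Omega(n\log(1/\epsilon))$ examples in the worst case. Drawing a Fourier sample up to total variation distance $\epsilon$ requires $\Omega(n\log\min\{n,1/\epsilon\})$ examples. Both bounds hold even if $f$ is known and $\mu$ is one of two known vectors in $[-1/2,1/2]^n$.
\end{theorem}

\begin{proof}
We may assume that $n$ is even, since an unbiased irrelevant variable can be added. The examples of $f^*$ at $\nu$ and $-\nu$ have inner product $(1-\nu^2)^{n/2}$. For $\nu\le4/n$, Eq.~\eqref{eq:helstrom} shows that the error probabilities of any test on $m$ examples sum to at least
\[
\tfrac12(1-\nu^2)^{nm}\ge\tfrac12e^{-32m/n}.
\]
For the first value of $\nu$ in Lemma~\ref{lem:hard}, a state preparation algorithm gives a test whose errors sum to at most $2\epsilon$. For the second value, a sampler gives a test whose errors sum to at most $2\epsilon+2/n$. Hence, respectively,
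\[
m\ge\frac n{32}\log\frac1{4\epsilon}\qquad\text{and}\qquad m\ge\frac n{32}\log\frac1{4\epsilon+4/n}.\qedhere
\]
\end{proof}

Placing $f^*$ on at most $I$ of the variables shows that Theorem~\ref{thm:influence} is also tight for constant error. For $8\le I\le n$ and $\epsilon=1/16$, Fourier sampling for functions of total influence at most $I$ costs $\Theta(I)$ examples.

We next show that estimating $\mu$ cannot give a logarithmic dependence on the error.

\begin{theorem}\label{thm:plugin}
Consider a sampler that obtains an estimate $\tilde\mu$ from an arbitrary joint measurement of $m$ examples, and then measures $H^n_{\tilde\mu}\ket{\psi_f}$ on a fresh copy. If its total variation error is at most $\epsilon\le1/16$ for $f\equiv1$ and every $1/2$-bounded distribution, then $m=\Omega(n/\epsilon)$.
\end{theorem}

\begin{proof}
We may assume $m\ge1$. Choose $\theta_i=\pi/4\pm\zeta$ with independent uniform signs, where $\zeta=1/(4\sqrt m)$. These distributions are $1/2$-bounded. Changing one sign changes the state of $m$ examples by at most $\sqrt{1-\cos^{2m}(2\zeta)}\le1/2$ in trace distance. Guessing the sign from $\tilde\theta_i$ is therefore wrong with probability at least $1/4$, and a wrong guess implies $|\tilde\theta_i-\theta_i|\ge\zeta$. With probability at least $1/7$, at least $n/8$ guesses are wrong. In that event the sampler returns the correct string $0^n$ with probability $\prod_i\cos^2(\tilde\theta_i-\theta_i)\le e^{-n\zeta^2/8}$. Thus $\epsilon\ge(1-e^{-n/(128m)})/7$.
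\end{proof}

Our last bound shows that Corollary~\ref{cor:dnf} needs joint measurements. A \emph{single-copy} learner measures each example separately and keeps only classical information between examples. Its measurements may be arbitrary and adaptive. When a $1/2$-bounded $\mu$ is known, such a learner identifies a function $f(x)=x_j$ from $O(1)$ Fourier samples.

\begin{theorem}\label{thm:single}
Suppose that a single-copy learner learns the class $\{x_1,\dots,x_n\}$ to error $1/20$, with probability at least $1/2$, under every unknown $1/2$-bounded product distribution. Then it uses $m\ge\frac1{14}\log_2(n/2)$ examples.
\end{theorem}

\begin{proof}
Choose the target index $j$ uniformly, and choose the $\theta_i$ independently and uniformly from $[\pi/6,\pi/3]$. We bound the average success probability, so we may fix the learner's coins and refine its measurements to rank one. A transcript $\tau$ then determines a hypothesis $h_\tau$ and measurement elements $\ket{v_t}\bra{v_t}$ for $t\in[m]$. Its probability is $P_{j,\theta}(\tau)=\prod_t|\braket{v_t|Q_{x_j,\mu}}|^2$. Let $P_{0,\theta}$ be the distribution of the transcript when each example is replaced by $\rho_\theta=\ket{\D_\mu}\bra{\D_\mu}\otimes\Id/2$.

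Fix $\tau$, $j$, and all angles except $\theta_j$. Contracting $\bra{v_t}$ with $\bigotimes_{i\ne j}\ket{\theta_i}$ leaves a $2\times2$ matrix $A_t$, with rows indexed by the label and columns by qubit $j$. Cauchy--Schwarz gives $|\braket{v_t|Q_{x_j,\mu}}|^2\le\norm{A_t}_F^2$, where $\norm\cdot_F$ is the Frobenius norm. Let $(\cos\alpha_t,\sin\alpha_t)$ be a top eigenvector of the real positive semidefinite matrix $\operatorname{Re}(A_t^\dagger A_t)$, whose trace is $\norm{A_t}_F^2$. Then
\[
\bra{v_t}\rho_\theta\ket{v_t}=\tfrac12\norm{A_t\ket{\theta_j}}^2\ge\tfrac14\norm{A_t}_F^2\cos^2(\theta_j-\alpha_t).
\]
Let $\theta'$ be obtained from $\theta$ by resampling coordinate $j$. For every $\alpha$,
\[
\Ex\log\cos^2(\theta'_j-\alpha)\ge\frac6\pi\int_0^\pi\log\cos^2u\,du=-12\log2 .
\]
Jensen's inequality now gives
\[
\Ex_{\theta_j'}P_{0,\theta'}(\tau)\ge2^{-14m}\prod_t\norm{A_t}_F^2\ge2^{-14m}P_{j,\theta}(\tau).
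\]

Write $e_\theta(\tau,j)$ for the error of $h_\tau$ with respect to $x_j$ under the distribution with angles $\theta$. Resampling one angle multiplies the probability of any input by at most $3$. Consequently
\[
P_{j,\theta}(\tau)\,\mathbf1[e_\theta(\tau,j)\le1/20]
\le2^{14m}\,\Ex_{\theta_j'}\bigl[P_{0,\theta'}(\tau)\,\mathbf1[e_{\theta'}(\tau,j)\le3/20]\bigr].
\]
Two distinct variables disagree with probability at least $3/8>6/20$. For fixed $\theta'$ and $\tau$, the last indicator is therefore non-zero for at most one $j$. Summing over $\tau$ and averaging over $\theta$ and $j$ bounds the success probability by $2^{14m}/n$.
\end{proof}

\section{Error analysis}\label{sec:error}

It remains to prove Lemma~\ref{lem:tail}. Recall that $k=32nK$, $1\le R\le K$, and $\lambda=1/16$.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Draw $j\sim b_k$ and put $\xi_i=2j_i/k-1$. The $\xi_i$ are independent averages of $k$ uniform signs, so $\Ex e^{u\xi_i}\le e^{u^2/(2k)}$ for all real $u$. With $\sigma^r_i=2y^r_i-1$, we have $\kappa_r=\prod_i(1+\sigma_i^r\xi_i)$.

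Suppose that $\sum_i\xi_i^2\le1/4$ and that $|\sum_i\sigma^r_i\xi_i|\le1/4$ for every $r$. Then $|\xi_i|\le1/2$ for all $i$. Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we also have $-1/2\le\log\kappa_r\le1/4$. Thus $j$ is good.

For a standard Gaussian variable $g$,
\[
\Ex e^{k\xi_i^2/4}=\Ex e^{g\xi_i\sqrt{k/2}}\le\Ex e^{g^2/4}=\sqrt2 .
\]
Markov's inequality for the first condition and Hoeffding's inequality for the others give
\[
\Pr[j\text{ is bad}]\le2^{n/2}e^{-k/16}+2Re^{-k/(32n)}\le3Ke^{-K}\le3e^{-K/4}.
\]
This proves the first bound.

For the second, dropping the disjointness requirement gives $N_A\le\prod_{r\in A}N_{\{r\}}$. Hence
\[
\sum_r|w_r|\le\sum_{A\subseteq[R]}\lambda^{|A|}\prod_{r\in A}\kappa_r .
\]
We have $0\le\prod_{r\in A}\kappa_r\le\exp(\sum_iu_i\xi_i)$, where $u_i=\sum_{r\in A}\sigma_i^r$ and $|u_i|\le|A|$. Therefore
\[
\Bigl(\Ex\prod_{r\in A}\kappa_r^2\Bigr)^{1/2}\le e^{n|A|^2/k}\le e^{|A|/32}\le2^{|A|}.
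\]
By the triangle inequality, $\sum_r|w_r|$ has $L^2$ norm at most $(1+2\lambda)^R\le e^{K/8}$. Cauchy--Schwarz now yields
\[
\sum_{j\ \mathrm{bad}}b_k(j)\sum_r|w_r(j)|\le e^{K/8}\sqrt{3Ke^{-K}}\le3e^{-K/4}.\qedhere
\]
\end{proof}

\end{document}
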